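# On combinatorial decoding for compressed sensing with a prescribed zero pattern

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that the positions of the non-zero entries of a projection matrix are prescribed and only their values may be chosen. Fix $0<\epsilon\le1$, and assume that every set $Z$ of at most $3000k/\epsilon^2$ columns meets at least $(2+\epsilon)|Z|$ rows. We prove that, with suitable random values, a polynomial-time voting decoder recovers all real $k$-sparse signals from noiseless samples. The required expansion does not grow with the column degree. We also prove that any matrix which determines all $k$-sparse signals can be made efficiently decodable by taking six samples on the support of each of its rows. Under the planted clique conjecture, no efficient procedure achieves this without extra samples. Our entries have polynomial bit length but exponential dynamic range, and we claim no robustness to noise.**

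Keywords: Compressed sensing, zero patterns, voting, alignment, expansion

## I. INTRODUCTION

In Compressed Sensing, a signal $x\in\mathbb R^n$ with at most $k$ non-zeros must be recovered from $y=\boldsymbol Px\in\mathbb R^m$. Often the application dictates which coordinates may enter each sample, for instance the links on a network path or the sensors within range of a receiver. Moghadam and Radha [1] asked what is gained by replacing the ones of a sparse binary matrix with real numbers. They extended voting to *alignment* of samples with a column. To exclude false alignments, they started from a high quality expander and replaced each row by $Q=O(\log n)$ rows with the same support.

We study their question for an arbitrary zero pattern. If computation is free, the answer is Hall's condition. Some choice of values determines all $k$-sparse signals exactly when every set $Z$ of at most $2k$ columns meets at least $|Z|$ rows.

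Known efficient decoders need much more. With $d$ non-zeros per column, the voting and $\ell_1$ guarantees of [2][3][4] require $Z$ to meet at least $3d|Z|/4$ rows. The closest work is that of Khajehnejad et al. [5], who use only Hall's condition and perturbed entries. Their guarantee covers non-negative signals and loses a factor $d$ in sparsity. The verification decoders of [6][7] succeed for each fixed signal with high probability, but not for all signals at once. The GM-MDS theorem [8][9] imposes a Reed–Solomon structure on a prescribed pattern. It applies when any $m$ columns can be made independent, which permits fewer than $m$ zeros per row.

In this paper we show that any fixed expansion factor above two, on sets of $O(k)$ columns, suffices for polynomial-time recovery of all signed signals from noiseless samples. No randomness, regularity or degree bound is assumed of the pattern. We also show that, under any restriction on which coordinates may be sampled together, efficient decoding costs at most six times as many samples as identifiability. Thus $Q=6$ works for every pattern on which recovery is possible at all. In contrast, a general efficient method with $Q=1$ would find planted cliques. The polynomials in our bounds have very large degree, and we have not optimized them.

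The decoder votes on digits of coefficients. It does not try to prevent false votes. Instead, rows may hold conflicting estimates, and we bound the number of rows that can be misled. Acceptance on two matching votes comes from verification decoding [10], and the use of shifts to expose digits one at a time comes from ZigZag decoding [11]. Exponents with non-vanishing alternating sums on cycles appear in tropical group testing [12]. Choosing them at random is in the spirit of the isolation lemma [13].

Section II gives the construction and the main theorem. Section III analyzes the voting procedure, and Section IV uses it to locate non-zeros. Section V proves the hardness result and Section VI concludes.

## II. A FRAMEWORK FOR PRESCRIBED ZERO PATTERNS

Write $[q]=\{1,\dots,q\}$. A *pattern* is a binary $m\times n$ matrix, which we take to have no zero row. As in [1], $\omega_b$ is the support of row $b$, and $\Omega_Z$ is the set of rows meeting the column set $Z$. The pattern is *$(K,\alpha)$-expanding* if $|\Omega_Z|\ge\alpha|Z|$ whenever $|Z|\le K$.

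For $0<\epsilon\le1$ put

$$N=m+n,\quad L=2\lceil50/\epsilon\rceil,\quad \eta=1/L,\quad R=N^{6L^2},\quad M=R^2,\quad g=(R+1)N.$$

For each one in the pattern, draw $a_{b,i}$ independently and uniformly from $[R]$, and set

$$\boldsymbol P_{b,i}=M^{a_{b,i}}.\tag{1}$$

All other entries are zero.

**Theorem 1.** ***Assume that the pattern is either***

***(a) $(3000k/\epsilon^2,\,2+\epsilon)$-expanding, or***

***(b) $(2k,6)$-expanding, in which case take $\epsilon=1$.***

***With probability at least $1-1/N$ over (1), a deterministic decoder recovers every $k$-sparse $x\in\mathbb R^n$ exactly from $\boldsymbol Px$. The entries have $N^{O(1/\epsilon^2)}$ bits, and the decoder uses $N^{O(1/\epsilon^2)}$ arithmetic operations and comparisons. For fixed $\epsilon$ and rational samples, its bit complexity is polynomial.***

**Corollary 1.** ***Let $\boldsymbol\Phi$ be any real matrix that is injective on $k$-sparse signals. Each of its rows can be replaced by six rows with the same support so that all $k$-sparse signals are recovered from noiseless samples in polynomial time. Three rows suffice if $\boldsymbol\Phi$ is injective on $1500k$-sparse signals.***

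Proof: Any set of at most $2k$ columns of $\boldsymbol\Phi$ is independent, so its pattern is $(2k,1)$-expanding. Repeating each row six times gives (b). Under the stronger assumption, repeating each row three times gives (a) with $\epsilon=1$. ■

We use only one property of the exponents. View the pattern as a bipartite graph. The *sum* of a walk adds $a_{b,i}$ for a step from row $b$ to column $i$, and subtracts it for the reverse step. A *label* is a pair $(v,h)$, where $v$ is a row or a column and $h\in\mathbb Z$. A *link* from $(v,h)$ to $(v',h')$ is a walk from $v$ to $v'$ with at most $2L+2$ steps whose sum is within $4L$ of $h'-h$. A family of links is *independent* if each link has a private entry $(b,i)$, which it traverses exactly once and no other link traverses.

**Lemma 1.** ***With probability at least $1-1/N$, every multigraph (loops allowed) formed by $e$ independent links on $q$ labels, with $\kappa$ components, satisfies***

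$$e\le(1+\eta)(q-\kappa).\tag{2}$$

Proof: If (2) fails, it fails for a connected multigraph. Then $q\le e\le N^2$, and a spanning tree omits more than $e/(L+1)$ links.

Number the labels. For each link, record the numbers of its two ends, its walk, its private entry, and the difference between its sum and $h'-h$. The integers $h$ themselves are not recorded. There are at most $N^4\cdot N^{2L+4}\cdot N^2\cdot(8L+1)\le N^{4L}$ choices per link.

Fix such a record and a spanning tree. Each omitted link closes a cycle, around which the integers $h$ cancel. This gives a linear equation in the exponents. The private exponent of that link has coefficient $\pm1$, and those of the other omitted links do not occur. Conditioning on all remaining exponents, the equations hold with probability at most $R^{-e/(L+1)}\le N^{-5Le}$. Finally, $\sum_{e\ge1}N^{-Le}\le1/N$. ■

Assume (2) from now on. We say that row $b$ *ties* the labels $(i,h)$ and $(j,h')$ if $i,j\in\omega_b$ are distinct and $|(h-a_{b,i})-(h'-a_{b,j})|\le2$. The walk $i,b,j$ is then a link. Such links are independent when their rows are distinct.

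**Lemma 2.** ***If the pattern is $(K,2)$-expanding and $\|\zeta\|_0\le K$, then $\|\zeta\|_\infty\le M^g\|\boldsymbol P\zeta\|_\infty$.***

Proof: Suppose that $\boldsymbol P\zeta=0$ and that $\zeta$ has support $Z\ne\emptyset$. Give $i\in Z$ the label $(i,\lfloor-\log_M|\zeta_i|\rfloor)$. In each row of $\Omega_Z$, the two largest terms differ in magnitude by a factor less than $n<M$, so the row ties two labels. By (2), $|\Omega_Z|<2|Z|$, a contradiction.

Hence any set of at most $K$ columns is independent. Its Gram determinant is a positive integer and its singular values are at most $M^{R+1}$. Its least singular value is therefore at least $M^{-(R+1)(n-1)}$, which gives the claim. ■

Let $S$ be the support of $x$. The decoder, Algorithm 1, grows a set $T$ of columns until it contains $S$.

> Inputs: $\boldsymbol P$ and $y$
> Output: $\hat x$
> 1) $T\leftarrow\emptyset$, $w\leftarrow\mathbf 0_n$.
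> 2) Let $\hat x$ be the least squares solution supported on $T$, and let $r=y-\boldsymbol P\hat x$. If $r=0$, stop.
> 3) Compute non-negative weights $\pi$, supported on $[n]\setminus T$ and of total at most one (Section IV).
> 4) $w\leftarrow w+\lambda\pi$, with the largest $\lambda$ that keeps all $w_i\le1$.
> 5) $T\leftarrow\{i:w_i=1\}$. Go to step 2.

Algorithm 1. The outer loop of the decoder.

Set $c=\epsilon^2/3000$ in case (a) and $c=0.3$ in case (b). In both cases the pattern is $(k/c,2)$-expanding. We will implement step 3 so that

$$|S\cup T|\le k/c\ \text{ and }\ r\ne0\quad\Longrightarrow\quad\pi(S)\ge c.\tag{3}$$

This suffices. By induction, $c\,w([n])\le w(S)\le k$ throughout. Hence $|T\setminus S|\le(1/c-1)k$, and $|S\cup T|\le k/c$ is preserved. Each round enlarges $T$, so $r=0$ after at most $n$ rounds. Lemma 2 then gives $\hat x=x$.

For the rest of the proof, fix a round satisfying the hypothesis of (3), and put

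$$\xi=\frac{x-\hat x}{M^{g+1}\|r\|_\infty}.$$

The decoder knows $\boldsymbol P\xi$, and outside $T$ the vector $\xi$ is a multiple of $x$. Optimality of $\hat x$ gives $\|r\|_\infty\le\|r\|_2\le M^g\max_{i\notin T}|x_i|$. Together with Lemma 2, this yields

$$\|\xi\|_\infty\le M^{-1},\qquad\max_{i\notin T}|\xi_i|\ge M^{-2g-1}.\tag{4}$$

## III. VOTING ON DIGITS

Let $\Lambda=(400N+2)g$, and choose an offset $\theta=j/(M-1)$ with $j\in\{0,\dots,M-2\}$. For an integer $h\in[-R,\Lambda+g]$, the *cells of depth $h$* are the intervals

$$M^{-h}[q+\theta,\,q+1+\theta),\qquad q\in\mathbb Z.$$

These partitions are nested, because $M\theta-\theta$ is an integer.

Call $\theta$ *good* if, at every depth $h$, each of $0,\xi_1,\dots,\xi_n$ is at distance at least $2NM^{-h-1}$ from all cell endpoints. One number at one depth excludes at most $5N$ offsets. At most $5N^2(400N+4)g\le(M-1)/200$ offsets are therefore bad.

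Each column $i$ keeps a tree $\Gamma_i$ of cells, ordered by inclusion, which are competing estimates of $\xi_i$. Initially $\Gamma_i$ is the path of cells containing zero. This path ends at depth $0$ if $i\in T$, and at depth $\Lambda+g$ otherwise.

From the viewpoint of row $b$, a cell of depth $h$ in column $i$ has *level* $h-a_{b,i}$. Thus a cell of level $t$ determines its term in sample $b$ to within $M^{-t}$. Row $b$ keeps a current level $t_b$. For each $i\in\omega_b$, it also holds a cell $C_{b,i}\in\Gamma_i$ whose level lies between $t_b$ and $t_b+2$. Initially $t_b=-R$, and $C_{b,i}$ is the cell of level $-R$ containing zero.

A row $b$ with $t=t_b<\Lambda$ *probes* a column $i\in\omega_b$ as follows. For each $j\in\omega_b\setminus\{i\}$, it takes the leftmost cell $D_j\in\Gamma_j$ of level $t+3$ inside $C_{b,j}$, and lets $v_j$ be its midpoint. It then finds $v_i$ from

$$\sum_{j\in\omega_b}\boldsymbol P_{b,j}v_j=(\boldsymbol P\xi)_b.\tag{5}$$

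The probe is *valid* if all the $D_j$ exist and $v_i\in C_{b,i}$. A valid probe is *confirmed* if the cell of level $t+2$ containing $v_i$ belongs to $\Gamma_i$. Otherwise it *votes* for the largest cell that contains $v_i$ and is missing from $\Gamma_i$.

> Inputs: $\boldsymbol P$, $\boldsymbol P\xi$, $T$, $\theta$ and a column set $A\supseteq T$
> Output: the trees $\Gamma_i$ and the levels $t_b$
> **While** possible, make one of the following moves:
> 1) *Advance.* Take a confirmed probe of a row $b$. Replace each $C_{b,j}$ of level $t_b$ by its child containing $v_j$. Increase $t_b$ by one.
> 2) *Publish.* Take two distinct rows that vote for the same cell of a column $i\in A$. Add this cell to $\Gamma_i$, and make it the cell held by both rows in column $i$.
>
> **End**

Algorithm 2. Voting on digits.

Held cells only shrink. Each move raises some $t_b$ or strictly shrinks a held cell, so there are polynomially many moves.

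Fix a good offset. A cell of column $i$ is *true* if it contains $\xi_i$, and *false* otherwise. By (4), all cells of depth at most $0$ that contain zero are true. Thus every row starts with true cells. A row is *faulty* if it ever holds a false cell, and *sound* otherwise. For a faulty row, let $\tau_b$ be its level just before it first acquires a false cell. For a sound row, let $\tau_b$ be its final level.

In the final tree $\Gamma_i$, a *fork* is a false cell with a true parent. The *exit* of column $i$ is its largest true cell missing from $\Gamma_i$, if there is one. A *mark* is a label $(i,h)$ such that column $i$ has a fork or an exit of depth $h$. Row $b$ *sees* this mark if $i\in\omega_b$ and

$$h-a_{b,i}\in\{\tau_b+1,\tau_b+2,\tau_b+3\}.$$

A row that sees marks in two different columns ties them.

**Lemma 3.** ***For a good offset:***

***(i) A faulty row sees forks in two different columns.***

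***(ii) A sound row with $\tau_b<\Lambda$ sees a mark. If it sees marks in only one column, it sees the exit of that column and votes for it at termination.***

***(iii) Each row takes part in publishing at most one leaf of the final trees.***

Proof: In a probe, call coordinate $j$ *wrong at level $t$* if $v_j$ and $\xi_j$ lie in different cells of that level. If it is wrong, then $\boldsymbol P_{b,j}|v_j-\xi_j|\ge2NM^{-t-1}$. If it is not, this quantity is at most $M^{-t}$. By (5), the signed errors sum to zero. Therefore:

$$\text{if one coordinate is wrong at level }t,\text{ another is wrong at level }t+1.\tag{6}$$

(i) Consider the move at which $b$ becomes faulty, and put $t=\tau_b$. No coordinate is wrong at level $t$, since each $v_j$ lies in the true cell $C_{b,j}$.

If the move is an advance, some coordinate is wrong at level $t+1$. By (6), another is wrong at level $t+2$. Both false cells are in their trees, because the probe is confirmed.

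If the move is a publication, the probed coordinate is wrong at level $t+2$. By (6), some $D_j$ is false. Both $D_j$ and the published false cell are in their trees.

In either case, two trees contain a false cell of level at most $t+3$ whose ancestor of level $t$ is true. Each gives a fork seen by $b$.

(ii) If $b$ sees no mark in column $j$, then $D_j$ exists and is true. Suppose that this holds for all $j\in\omega_b$ except possibly $i$, and probe $i$. By (6), coordinate $i$ is not wrong at level $\tau_b+2$, so the probe is valid. It is not confirmed, since the algorithm has stopped. It therefore votes for the exit of $i$, whose level is $\tau_b+1$ or $\tau_b+2$.

(iii) Suppose that $b$ publishes a cell $X$ in column $i$ and later publishes again. At the later time $C_{b,i}\subseteq X$. If the second publication is in column $i$, its cell is strictly inside $C_{b,i}$. Otherwise $D_i$ is strictly inside $C_{b,i}$. In both cases $X$ is not a leaf. ■

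Distinct forks lie above distinct leaves. By (iii), there are at most $n+m/2$ leaves, and hence at most $2N$ marks. Choose a cutoff $u\in\{3g,4g,\dots,\Lambda\}$. Call $(\theta,u)$ *good* if $\theta$ is good and no mark has depth in $(u,u+g]$. There are $400N$ cutoffs, so at least $99\%$ of all pairs are good.

Fix a good pair. A mark, fork or exit is *shallow* if its depth is at most $u$. A row is *early* if $\tau_b\le u-2$. We use the following notation:

- $S^*$ is the set of $i\notin T$ for which the cell of depth $u$ containing zero is false, and $s=|S^*|$. We have $S^*\subseteq S\setminus T$, and $s\ge1$ by (4).
- $Z$ is the set of columns with a shallow exit, and $z=|Z|$. We have $Z\subseteq S^*\cup T$, so $z\le k/c$.
- $f$ is the number of published leaves contained in shallow forks.

**Lemma 4.** ***For a good pair, every row of $\Omega_Z$ is early, and early rows see only shallow marks. There are at most $s+f$ shallow forks, and $f\le(1+3\eta)s$.***

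Proof: At the time defining $\tau_b$, the cell $C_{b,i}$ is true, belongs to $\Gamma_i$, and has depth at least $\tau_b+1$. For $i\in Z$, this depth is at most $u-1$, so $b$ is early. An early row sees only depths up to $u+R+1\le u+g$. These marks are shallow because the pair is good.

Choose a leaf in each shallow fork. An unpublished such leaf is the end of the initial path of a column in $S^*$. This gives the bound $s+f$.

Now let $b$ publish a leaf inside a shallow fork of column $i$. Then $b$ is faulty. Just before it became faulty, $C_{b,i}$ was true and contained that leaf, so it strictly contained the fork. Hence $b$ is early. By Lemma 3(iii), there are $2f$ distinct such rows. By Lemma 3(i), each ties the marks of two shallow forks. Thus (2) gives $2f\le(1+\eta)(s+f)$, and the bound on $f$ follows. ■

Let $\mu$ be the number of shallow marks, and let $E$ be the number of early rows that see marks in at least two columns. Choose one tie from each of these rows. This gives a multigraph $\mathcal G$ on the shallow marks. If it has $\kappa$ components, then

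$$E\le(1+\eta)(\mu-\kappa).\tag{7}$$

Every other early row is sound and votes for a shallow exit. The exit of a column in $A$ receives at most one such vote, since two votes would allow another publication.

## IV. SUFFICIENT CONDITIONS FOR FINDING NON-ZEROS

For every pair $(\theta,u)$, the decoder runs Algorithm 2 and forms a list of columns outside $T$, possibly with repetitions. The weight $\pi_i$ is the fraction of the list occupied by $i$, averaged over all pairs. An empty list contributes zero. To prove (3), we show that for each good pair the list is non-empty and at least a fraction $c/0.99$ of it lies in $S^*$.

*Proof of Theorem 1(b):* Take $A=[n]$. List once each column outside $T$ that has a published cell of depth at most $u$.

Here $\eta=0.01$, $f\le1.03s$ and $\mu\le s+f+z$. Counting early rows gives

$$|\Omega_Z|\le E+z\le2.06s+2.01z.$$

Since $s\le k$ and $z\le10k/3$, this is less than $12k$. Expansion therefore forces $z\le2k$. It then gives $6z\le2.06s+2.01z$, so $z\le0.52s$.

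Every column of $S^*\setminus Z$ is listed, because its true cell of depth $u$ is in the tree and does not contain zero. This accounts for at least $0.48s$ columns. A listed column outside $S^*$ has a false published cell of depth at most $u$, and so has a leaf counted by $f$. There are at most $1.03s$ such columns. The fraction in $S^*$ is at least $0.48/1.51>0.3/0.99$, which proves (3). ■

With expansion close to two, no column of $S^*$ need receive two votes. We therefore look for alignment along a short chain of columns. An *alignment* is a walk $b_0,i_1,b_1,\dots,i_l,b_l$, with $1\le l\le L$ and distinct rows, such that:

- the final levels $t_{b_0}$ and $t_{b_l}$ are at most $u-2$;
- the sum of the walk is within $2L$ of $t_{b_l}-t_{b_0}$.

The decoder can enumerate all alignments in $N^{O(L)}$ operations.

*Proof of Theorem 1(a):* Take $A=T$. List a column $i\notin T$ once for each row $b$ such that some alignment begins with $b,i$.

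The trees outside $T$ never change. Hence $S^*\subseteq Z$, and each column of $S^*$ has a single mark, its fork and its exit having the same depth. The columns of $T$ have at most $f$ shallow forks. Thus

$$\mu\le z+f\le z+(1+3\eta)s\le3z.\tag{8}$$

Let $V$ be the set of early rows that see marks in only one column, that column being in $S^*$. These rows are sound, and each sees exactly one mark. Counting early rows gives

$$(2+\epsilon)z\le|\Omega_Z|\le E+(z-s)+|V|.$$

By (7) and (8), it follows that

$$|V|\ge\kappa+(\epsilon-6\eta)z.\tag{9}$$

We first count listed columns in $S^*$. Call a row of $V$ *paired* if its mark is within distance $L-1$ in $\mathcal G$ of the mark of another row of $V$. Distance zero is allowed.

At most $\kappa$ rows of $V$ are alone in their components. For every other unpaired row, the ball of radius $L/2-1$ about its mark contains at least $L/2$ marks. These balls are disjoint, so there are at most $2\mu/L\le6\eta z$ of them. By (9), at least $(\epsilon-12\eta)z\ge0.88\epsilon z$ rows are paired.

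For a paired row $b$, follow a shortest path in $\mathcal G$ from its mark to the mark of its partner. This gives a walk $b=b_0,i_1,b_1,\dots,i_l,b_l$ with distinct rows and $l\le L$. Consecutive rows see a common mark, so

$$\bigl|\tau_{b_j}-\tau_{b_{j-1}}-(a_{b_{j-1},i_j}-a_{b_j,i_j})\bigr|\le2.$$

The end rows are sound, so their values of $\tau$ are their final levels. Summing over $j$ shows that the walk is an alignment. Since $i_1\in S^*$, at least $0.88\epsilon z$ members of the list lie in $S^*$.

Next, let $p$ be the number of listed pairs $(b,i)$ with $i\notin S^*$. Choose an alignment for each. Its end rows are early. At an end row in $V$, extend the walk by one step to the column of that row's mark, and use the mark as the end label. At any other end row $b'$, use the label $(b',t_{b'})$.

The resulting walk has at most $2L+2$ steps and discrepancy at most $2L+6$, so it is a link. It traverses its own entry $(b,i)$ exactly once, because its rows are distinct and $i\notin S^*$. Altogether, these links use at most $E+(z-s)+s\le5z$ labels.

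Say that two of these links conflict if one traverses the other's own entry. The conflict graph has average degree at most $4L+2$. By Turán's bound, some $p/(4L+3)$ or more of the links have no conflicts among them, and so form an independent family. By (2),

$$p\le(4L+3)(1+\eta)\,5z\le21Lz.$$

Since $z\ge s\ge1$ and $L\le102/\epsilon$, the fraction of the list in $S^*$ is at least

$$\frac{0.88\epsilon}{0.88\epsilon+21L}\ge\frac{\epsilon}{25L}\ge\frac{\epsilon^2}{2550}>\frac{c}{0.99}.$$

This proves (3). ■

It remains to check the cost in both cases. The numbers of offsets, cutoffs, moves and walks are $N^{O(L^2)}$. Locating a value among the children or grandchildren of a held cell needs only comparisons. For rational $y$, each round computes $r$ afresh from $y$ and integer columns, and all cell endpoints have polynomial bit length. The common denominator of $w$ gains polynomially many bits per round. This completes the proof of Theorem 1.

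## V. HARDNESS AT EXPANSION ONE

We now show that Hall's condition alone is unlikely to suffice, even when it holds far beyond $2k$ columns. The edge–vertex pattern below follows Stockmeyer's reduction from cliques to small dependent sets, reported in [14]. Hidden non-expanding sets were used as a hardness assumption in [15].

**Theorem 2.** ***Fix an integer $C\ge2$. Suppose that a randomized polynomial-time procedure maps $k$ and a pattern to a rational matrix $\boldsymbol P$ vanishing outside the pattern. Suppose also that, for every $(Ck,1)$-expanding pattern, with probability at least $1/2$ a fixed polynomial-time decoder recovers all rational $k$-sparse $x$ from $(k,\boldsymbol P,\boldsymbol Px)$.***

***Let $q\le\nu$ be odd, with $q/\log\nu\to\infty$. Then, in a random graph $G(\nu,1/(40C))$ with a planted $q$-clique, a $q$-clique can be found in polynomial time with probability at least $1/2-o(1)$.***

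For $q$ near $\nu^{1/3}$, this conclusion contradicts the planted clique conjecture at constant edge density (see, e.g., [16]).

Proof: Put $\rho=(q-1)/2$ and $k=\rho q$. Create $\rho$ rows for each vertex and one column for each edge. A column meets all rows of its two endpoints. Let $K$ be the planted clique.

Fix a set $J$ of $j\le Cq$ vertices outside $K$. At most $2Cqj$ potential edges have one end in $J$ and the other in $J\cup K$. Since $q/\rho\le3$, the probability that at least $\rho j$ of them are present is at most $(6e/40)^{\rho j}\le2^{-\rho j}$. A union bound excludes this for all non-empty $J$, with probability $1-o(1)$.

Any $a$ vertices of $K$ span at most $\rho a$ edges. Hence every set $U$ of at most $Cq$ vertices spans at most $\rho|U|$ edges. A larger vertex set has more than $Ck$ rows. The pattern is therefore $(Ck,1)$-expanding.

Generate $\boldsymbol P$, and suppose that the decoder succeeds for it. The $k$ columns of $K$ must then be independent. They are supported on the $k$ rows of $K$. So every unit vector on one of those rows equals $\boldsymbol Px$ for a rational $k$-sparse $x$ supported on edges of $K$.

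Run the decoder on every unit vector, stopping it at its time bound. Draw an arc from each vertex $v$ to the endpoints of all edges used in the outputs for the rows of $v$. If $v\in K$, the set $U$ reachable from $v$ lies in $K$. The columns of the edges inside $U$ span the $\rho|U|$ unit vectors on its rows. Thus $\binom{|U|}2\ge\rho|U|$, which forces $|U|=q$. Trying every starting vertex finds a $q$-clique. ■

## VI. CONCLUSION

For noiseless recovery with freely chosen values, any fixed expansion factor above two on sets of $O(k)$ columns gives a polynomial-time decoder, whatever the rest of the pattern looks like. Any design that identifies $k$-sparse signals becomes efficiently decodable with six samples per row support. Under the planted clique conjecture, no general efficient method works at expansion one. We have not settled expansion factors in $(1,2]$, nor whether entries of polynomial magnitude can give the same guarantee for every pattern.
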